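# The exact adaptive risk of noise level estimation in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

> We estimate $\sigma^2$ in the Gaussian model $Y=X\beta+\sigma\xi$ and measure the error from the pseudo-estimator $\|\sigma\xi\|^2/n$. For one ordered family of spectral regularizations, Golubev and Krymova obtained an asymptotic oracle inequality with leading constant greater than 2. We prove a non-asymptotic inequality with leading constant 1, for every matrix $X$, against all monotone regularizations simultaneously. A lower bound valid at each $\beta$ shows that the oracle risk is the exact adaptive risk over the vectors at least as regular as $\beta$. This yields the exact constant on Sobolev classes. We also show that the original estimator has leading constant 1 relative to its own oracle.

## 1. Introduction and main results

Suppose that we observe
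$$Y=X\beta+\sigma\xi,$$
with a known $n\times p$ matrix $X$, a nuisance vector $\beta$ and $\xi\sim\mathcal N(0,I_n)$. The parameter of interest is $\sigma^2$. Let $\mathbf e_1,\dots,\mathbf e_n$ be an orthonormal eigenbasis of $XX^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. In this basis the data are
$$y_k=\theta_k+\sigma\xi_k,\qquad \theta_k=\langle X\beta,\mathbf e_k\rangle,\qquad k=1,\dots,n,\tag{1}$$
and $\theta$ can be any vector vanishing beyond the rank of $X$. Least squares residuals use only the coordinates beyond the rank, which is wasteful when $p$ is close to $n$.

Below, $\mathbf 1=(1,\dots,1)$, $\bar v$ is the mean of the coordinates of $v$, $[x]_+=\max(x,0)$ and $\log_+x=[\log x]_+$. Constants $C$ are absolute, while $C_\epsilon,c_\epsilon>0$ depend only on $\epsilon$.

Call $a\in[0,\infty)^n$ a *weight vector* if $\bar a=1$, and put
$$\widehat\sigma_a^2=\frac1n\sum_k a_ky_k^2,\qquad B(a)=\sum_k a_k\theta_k^2,\qquad d(a)=\|a-\mathbf 1\|.$$
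Following Golubev and Krymova [1], we use the loss
$$\Delta(\widetilde\sigma^2)=\bigl|n\widetilde\sigma^2-\|\sigma\xi\|^2\bigr|.$$

Let $H_\alpha:\mathbb R^+\to[0,1]$, $\alpha\in\mathcal A=[\alpha_{\min},\alpha_{\max}]$, be an ordered family of regularizing functions [2]: $H_\alpha(0)=0$, and $H_\alpha(\lambda)$ is nonincreasing in $\alpha$. The normalized residual sum of squares of the regularized fit is $\widehat\sigma^2_\alpha=\widehat\sigma^2_{a^\alpha}$, where
$$G^\alpha_k=1-[1-H_\alpha(\lambda_k)]^2,\qquad 1+q_\alpha=\frac1{1-\bar G^\alpha},\qquad a^\alpha=(1+q_\alpha)(\mathbf 1-G^\alpha).$$
Put $D(\alpha)=\|G^\alpha\|^2$. For $\epsilon\in(0,1]$, the penalty of [1] is
$$V_\epsilon(\alpha)=(1+\epsilon)\sqrt{2D(\alpha)}\Bigl[\log\tfrac{D(\alpha)}{D(\alpha_{\max})}+2(1+\epsilon)\log\Bigl(\tfrac{4}{(\sqrt2-1)^2\epsilon^2}\log\tfrac{D(\alpha)}{D(\alpha_{\max})}\Bigr)\Bigr]_+^{1/2}.$$
We have inserted the positive part so that it is defined near $\alpha_{\max}$. The selection rule and the oracle risk of [1] are
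$$\widehat\alpha=\arg\min_{\alpha\in\mathcal A}\widehat\sigma^2_\alpha\Bigl[1+\frac{V_\epsilon(\alpha)}n\Bigr],\qquad r_\epsilon(\beta)=\min_{\alpha\in\mathcal A}\Bigl[1+\frac{V_\epsilon(\alpha)}n\Bigr]\bigl[B(a^\alpha)+\sigma^2V_\epsilon(\alpha)\bigr],$$
both minima being assumed attained.

The main theorem of [1] assumes $D(\alpha_{\min})=o(n)$, $D(\alpha_{\max})\ge5$ and Condition A, namely that $\sum_kG_k^\alpha/D(\alpha)$ is bounded. For large $n$ it bounds $\mathbf E\Delta(\widehat\sigma^2_{\widehat\alpha})$ by $r_\epsilon(\beta)/\gamma$ plus remainder terms, where $\gamma<\epsilon/(1+\epsilon)$. Thus the leading constant exceeds 2, and it tends to infinity as $\epsilon\to0$. Our aim is to find the smallest risk that an adaptive estimator can achieve.

We replace the one-parameter family by the set
$$\mathcal M=\{a:\ 0\le a_1\le\dots\le a_n,\ \bar a=1\}.$$
It contains the weights of every regularization with $H$ nondecreasing in $\lambda$, in particular those of the Tikhonov, Landweber, Pinsker and cut-off methods.

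Fix $s\in[1,\sqrt n]$. This number sets the risk tolerated at $\beta=0$ and plays the part of $\sqrt{D(\alpha_{\max})}$; one may simply take $s=1$. Define
$$U_s(x)=2x\sqrt{\log_+(x/s)},\qquad V(a)=U_s(d(a)),$$
$$R(a,\beta)=B(a)+\sigma^2V(a),\qquad r(\beta)=\min_{a\in\mathcal M}R(a,\beta).$$
For $s^2=D(\alpha_{\max})$, the quantity $U_s(\sqrt{D(\alpha)})$ is $V_\epsilon(\alpha)$ without the factor $1+\epsilon$ and without the iterated logarithm.

The extreme points of $\mathcal M$ are the cut-off weights
$$c^j_k=\frac n{n-j}\mathbf 1\{k>j\},\qquad u_j:=d^2(c^j)=\frac{nj}{n-j},\qquad j=0,\dots,n-1.$$
Our estimator exploits the fact that averages of very few of them are almost as good as all of $\mathcal M$. For $i=1,\dots,I=\lceil\log(n/s)\rceil$, put
$$\delta_i=\sqrt{\log(1+i)/i},\qquad K=K_i=\lceil1/\delta_i\rceil,$$
and let $\mathcal N_i$ consist of the following weight vectors.

**(a)** Group the indices $j$ with $u_j\le(K+1)^2s^2e^{2i}$ by the value of $\lfloor K\log(1+u_j/s^2)\rfloor$, and keep the largest index of each group. Take all averages of $K$ vectors $c^j$ with kept indices, repetitions allowed.

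**(b)** Group the $\alpha\in\mathcal A$ with $q_\alpha\le1$ and $d(a^\alpha)\le se^i$ by the pair $\lfloor K\log(1+q_\alpha)\rfloor$, $\lfloor K\log(1+d(a^\alpha)/s)\rfloor$. For each group take $w/\bar w$, where $w$ is the coordinatewise infimum of $\mathbf 1-G^\alpha$ over the group.

Part (b) serves only to cover ordered families that are not monotone in $\lambda$. For $a\in\mathcal N_i$ set
$$x_i=i+\log|\mathcal N_i|+3\log(1+i),\qquad \kappa_i(a)=\frac{2\sqrt{x_i}\,(d(a)+\sqrt n)}n,\qquad \operatorname{pen}_i(a)=\frac{2d(a)\sqrt{x_i}+2x_i}{1-\kappa_i(a)}.$$
The estimator is
$$\widehat\sigma_*^2=\min\Bigl\{\widehat\sigma_a^2\Bigl[1+\frac{\operatorname{pen}_i(a)}n\Bigr]:\ i\le I,\ a\in\mathcal N_i,\ \kappa_i(a)\le\frac12\Bigr\}.\tag{2}$$
Remainders will be expressed through the decreasing function
$$\psi(z)=\sqrt{\frac{\log\log(16+z)}{\log(16+z)}}.$$

**Theorem 1.** *There is an absolute $n_0$ such that the following holds for all $n\ge n_0$, $s\in[1,\sqrt n]$, $X$, $\beta$ and $\sigma$. For every $a\in\mathcal M\cup\{a^\alpha:q_\alpha\le1\}$ with $V(a)\le n/4$,*
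$$\mathbf E\Delta(\widehat\sigma_*^2)\le R(a,\beta)\Bigl\{1+\frac{2V(a)}n+C\psi\Bigl(\frac{\min\{R(a,\beta)/\sigma^2,n\}}s\Bigr)\Bigr\}+C\sigma^2s.\tag{3}$$
*In particular, if $r(\beta)\le\sigma^2n/4$, then*
$$\mathbf E\Delta(\widehat\sigma_*^2)\le r(\beta)\Bigl\{1+\frac{2r(\beta)}{\sigma^2n}+C\psi\Bigl(\frac{r(\beta)}{\sigma^2s}\Bigr)\Bigr\}+C\sigma^2s.\tag{4}$$

To state the converse, write $\beta\preceq\beta^\circ$ if
$$\sum_{k>j}\theta_k^2\le\sum_{k>j}(\theta_k^\circ)^2\quad\text{for all }j\ge0.$$
Equivalently, no $a\in\mathcal M$ has larger bias at $\beta$ than at $\beta^\circ$. In that case $r(\beta)\le r(\beta^\circ)$.

**Theorem 2.** *Let $X,\beta^\circ,\sigma$ be arbitrary, and suppose that $\rho=\min\{r(\beta^\circ)/\sigma^2,n\}\ge s$. Let $\widetilde\sigma^2$ be any estimator whose risk at $\beta=0$ satisfies*
$$\mathbf E_{0,\sigma_0}\Delta(\widetilde\sigma^2)\le\sigma_0^2\,s\,e^{\sqrt{\log(\rho/s)}}\quad\text{for all }\sigma_0^2\in[\sigma^2,2\sigma^2].\tag{5}$$
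*Then*
$$\sup_{\beta\preceq\beta^\circ}\mathbf E_{\beta,\sigma}\Delta(\widetilde\sigma^2)\ge\sigma^2\rho\,[1-C\psi(\rho/s)].$$

By (4), the risk of $\widehat\sigma^2_*$ at $\beta=0$ is at most $C\sigma^2s$ for every $\sigma$. Taking the infimum over all estimators with this property, we obtain
$$\inf_{\widetilde\sigma^2}\ \sup_{\beta\preceq\beta^\circ}\mathbf E\Delta(\widetilde\sigma^2)=(1+o(1))\,r(\beta^\circ)\qquad\text{whenever}\quad s\ll\frac{r(\beta^\circ)}{\sigma^2}\ll n.\tag{6}$$
This holds uniformly in $X$ and $\beta^\circ$, and the single estimator (2) attains it. If $r(\beta^\circ)/\sigma^2$ is of order $n$ or more, Theorem 2 shows that none of these estimators has mean absolute error $o(\sigma^2)$ on the whole class.

The factor $1/\gamma$ can also be removed without changing the estimator of [1].

**Theorem 3.** *Let $\epsilon\in(0,1]$, $s^2=D(\alpha_{\max})\ge1$ and $D(\alpha_{\min})\le c_\epsilon n$. Then, without Condition A,*
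$$\mathbf E\Delta(\widehat\sigma^2_{\widehat\alpha})\le r_\epsilon(\beta)\Bigl\{1+C_\epsilon\log^{-1/2}\Bigl(e+\frac{r_\epsilon(\beta)}{\sigma^2s}\Bigr)\Bigr\}+C_\epsilon\sigma^2s.$$

**Remarks.**

1. Theorem 1 covers the whole setting of [1]. There $\bar G^\alpha\le\sqrt{D(\alpha)/n}\to0$, and $d(a^\alpha)\le(1+q_\alpha)\sqrt{D(\alpha)}$. With $s^2=D(\alpha_{\max})$ and $n$ large, every $a^\alpha$ is therefore allowed in (3), and $V(a^\alpha)\le V_\epsilon(\alpha)+Cs$. Unlike the rule of [1], however, (2) always requires the spectral decomposition.

2. Remark 3 of [1] suggests that $D(\alpha_{\min})=o(n)$ is a technical condition and that one may take $\alpha_{\min}=0$. For the rule $\widehat\alpha$, the latter is false in general. Let $\operatorname{rank}X=n-1$ and $H_\alpha(\lambda)=\mathbf 1\{\lambda>\alpha\}$. Comparison with $\alpha=0$ gives $\widehat\sigma^2_{\widehat\alpha}\le(1+o(1))\sigma^2\xi_n^2$. So even at $\beta=0$ the risk is at least $(1+o(1))n\sigma^2\mathbf E[1-\xi_n^2]_+$.

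3. The losses $\Delta$ and $n|\widetilde\sigma^2-\sigma^2|$ differ in mean by at most $\sigma^2\sqrt{2n}$. With $s=\sqrt n$, relation (6) therefore gives the exact ordinary risk $\mathbf E|\widetilde\sigma^2-\sigma^2|$ in the range of rates slower than $n^{-1/2}$, among estimators having the rate $n^{-1/2}$ at $\beta=0$.

4. Apart from [1], the closest results concern quadratic functionals with known noise level. Efromovich and Low [3] found the logarithmic price of adaptation there. Laurent and Massart [4] and Cai and Low [5] obtained adaptive rates by penalization, and Klemelä [6] obtained sharp or nearly sharp constants on $\ell_p$-bodies. For variance estimation with random design, the logarithmic price was established at the level of rates in [7]. These optimality results concern prescribed smoothness classes, whereas (6) identifies the risk, with its constant, at each $\beta^\circ$.

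5. Several ideas are borrowed. The multiplicative penalty and the geometric blocks in Lemma 5 come from [1]. Using the optimal *value* of a penalized criterion as the estimator, and the form of the bound in Lemma 1, come from [4]. Competing with all monotone multipliers is familiar in estimation of the mean [8], and Lemma 2 is a deterministic relative of Maurey's sampling argument. The lower bound combines the change of measure of Lepski [9] and Brown and Low [10] with a slightly shrunken Gaussian prior, as in Pinsker [11].

## 2. Noise level estimation in nonlinear regression

Consider $Y_i=f(X_i)+\sigma\xi_i$, $i=1,\dots,n$, with $f$ in the Sobolev class $\mathcal W_2^m=\{f:\int_0^1(f^{(m)})^2\le L\}$. In the Demmler–Reinsch basis this is model (1), and the class becomes the ellipsoid
$$\Theta=\Bigl\{\theta:\sum_k\nu_k\theta_k^2\le nL\Bigr\},\qquad 0\le\nu_1\le\dots\le\nu_n;$$
see [1, §2]. As there, we assume the usual eigenvalue asymptotics for a uniform design [12]:
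$$\nu_k/(\pi k)^{2m}\to1\qquad\text{as }n,k\to\infty,\ k\le n^{2/(4m+1)}.\tag{7}$$
The argument below applies to any such ellipsoid with real $m>1/4$. The parameters $m,L,\sigma$ are fixed. Put $\Lambda=nL/\sigma^2$ and
$$\varphi_n=[(4m+1)\Lambda]^{1/(4m+1)}\Bigl[\frac{2\log\Lambda}{\pi(2m+1)}\Bigr]^{2m/(4m+1)}.$$

**Corollary.** *The estimator (2) with $s=1$ satisfies $\sup_\Theta\mathbf E\Delta(\widehat\sigma^2_*)\le(1+o(1))\sigma^2\varphi_n$. Every estimator with $\sup_{\sigma_0}\sigma_0^{-2}\mathbf E_{0,\sigma_0}\Delta(\widetilde\sigma^2)\le n^{o(1)}$ satisfies $\sup_\Theta\mathbf E\Delta(\widetilde\sigma^2)\ge(1-o(1))\sigma^2\varphi_n$.*

*Proof.* Take $\sigma=1$. Summation by parts shows that $\Theta$ is closed downwards under $\preceq$. By Theorems 1 and 2, it suffices to prove $\sup_\Theta r\sim\varphi_n$ whenever $s=n^{o(1)}$. Define $\Gamma,\tau,N$ by
$$\Gamma=\frac{8m^2}{(2m+1)(4m+1)},\qquad\tau^2=\frac{4\log\Lambda}{4m+1},\qquad\tau\sqrt{\Gamma N}=4m\Lambda(\pi N)^{-2m}.$$
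Then $\varphi_n=(4m+1)\Lambda(\pi N)^{-2m}$ and $N=o(n^{2/(4m+1)})$. Let $G_k=[1-\nu_k(\pi N)^{-2m}]_+$, a profile known from minimax testing [13]. By (7),
$$\sum G_k\sim\frac{2mN}{2m+1},\qquad\|G\|^2\sim\Gamma N,\qquad\sum\nu_kG_k\sim\frac{\Gamma N(\pi N)^{2m}}{4m}.$$
The vector $(\mathbf 1-G)/(1-\bar G)\in\mathcal M$ gives
$$\sup_\Theta r\le(1+o(1))\bigl[\Lambda(\pi N)^{-2m}+\tau\sqrt{\Gamma N}\bigr]=(1+o(1))\varphi_n.$$

Conversely, take $\theta_k^2=t_k=\Lambda G_k/\sum_l\nu_lG_l$. Then $\theta\in\Theta$, $\sum t_k\sim\varphi_n$ and $\|t\|\sim\tau$. For any weight vector, $B(a)\ge\sum t_k-d(a)\|t\|$. If $d(a)\le\varphi_n/\log n$, the subtracted term is $o(\varphi_n)$. Otherwise $V(a)\ge(1-o(1))d(a)\|t\|$. In both cases $B(a)+V(a)\ge(1-o(1))\varphi_n$, uniformly in $a$. ∎

The bound (25) of [1] has the order of $\varphi_n$, up to normalization, and its optimality was conjectured there. The corollary proves this for adaptive estimators and supplies the exact constant. Some requirement of adaptivity is necessary, because the fixed weights $c^j$ with $j=\lfloor n^{2/(4m+1)}\rfloor$ have risk $O(n^{1/(4m+1)})$ on $\Theta$.

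## 3. Appendix

By scaling, we take $\sigma=1$ throughout.

### 3.1. Auxiliary results

We use the elementary inequality
$$z-\log(1+z)\le\frac{z^2}{2\min(1,1+z)},\qquad z>-1,\tag{8}$$
and its consequence
$$\mathbf Ee^{u(\xi_1^2-1)}\le e^{2u^2},\qquad|u|\le1/4.\tag{9}$$
A subset of $\mathbb R^n$ is *ordered* if any two of its elements are comparable coordinatewise. The coordinatewise infimum and supremum of a bounded ordered set are limits of its elements.

Say that a random variable $Z$ has *type $b$* if
$$\mathbf Ee^{\lambda Z}\le4\exp\{\lambda^2b^2/(1-2\lambda)\},\qquad0<\lambda<1/2.\tag{10}$$

**Lemma 1.** *(i) If $Z$ has type $b>0$, then for $x>0$*
$$\mathbf E[Z-2b\sqrt x-2x]_+\le2(2+b/\sqrt x)e^{-x}.$$
*(ii) For $A\in[0,\infty)^n$ and any $\theta$, the variable $\|\xi\|^2-\sum A_ky_k^2+\sum(A_k-1)$ satisfies (10) with $b=\|A-\mathbf 1\|$ and without the factor 4. In particular, so does $\sum g_k(\xi_k^2-1)$, with $b=\|g\|$, if all $g_k\le1$.*

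*Proof.* For (i), use $[z]_+\le e^{\lambda z-1}/\lambda$ with $\lambda=\sqrt x/(b+2\sqrt x)$. For (ii), put $z_k=2\lambda(A_k-1)\ge-2\lambda$. A Gaussian integral gives
$$\mathbf Ee^{\lambda(\xi_k^2-A_ky_k^2)}=(1+z_k)^{-1/2}\exp\Bigl\{-\frac{\lambda(1-2\lambda)A_k\theta_k^2}{1+z_k}\Bigr\}\le(1+z_k)^{-1/2}.$$
Now apply (8). The last assertion is the case $\theta=0$, $A=\mathbf 1-g$. ∎

**Lemma 2.** *We have $x_i\le i(1+C\delta_i)$, and $d\le(K+1)se^i$ on $\mathcal N_i$. If $a\in\mathcal M\cup\{a^\alpha:q_\alpha\le1\}$ and $d(a)\le se^i$, then for each $\theta$ there is $a'\in\mathcal N_i$ with*
$$B(a')\le e^{2/K}B(a),\qquad d(a')\le e^{2/K}(d(a)+s).$$

*Proof.* Part (a) of the construction keeps at most $Ci^2$ indices, and part (b) has at most $CK^2i$ groups. Hence $\log|\mathcal N_i|\le CK\log(1+i)\le Ci\delta_i$. The bound on $d$ follows from its convexity and continuity.

Let $a\in\mathcal M$. With $a_0=0$, the numbers $\pi_j=(a_{j+1}-a_j)(n-j)/n$ form a probability distribution, and $a=\sum\pi_jc^j$. Direct calculation gives
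$$\langle c^j-\mathbf 1,c^{j'}-\mathbf 1\rangle=\min(u_j,u_{j'}).\tag{11}$$
If $J$ is the quantile function of $\pi$, then
$$B(a)=\int_0^1B(c^{J(\omega)})\,d\omega,\qquad d^2(a)=\int_0^1\!\!\int_0^1\min(u_{J(\omega)},u_{J(\omega')})\,d\omega\,d\omega'.$$
Split $(0,1]$ into consecutive intervals $\Omega_1,\dots,\Omega_{K+1}$ of equal length. For $l\le K$, let $j_l$ minimize $B(c^j)$ over $j\in J(\Omega_l)$. Since $u_{j_l}\le u_{J(\omega)}$ on $\Omega_{l+1}$, we get
$$\sum_{l\le K}B(c^{j_l})\le(K+1)B(a),\qquad\sum_{l,l'\le K}\min(u_{j_l},u_{j_{l'}})\le(K+1)^2d^2(a).$$
Thus $\widetilde a=K^{-1}\sum_lc^{j_l}$ satisfies $B(\widetilde a)\le e^{1/K}B(a)$ and $d(\widetilde a)\le e^{1/K}d(a)$. Moreover, each $u_{j_l}\le(K+1)^2s^2e^{2i}$.

Replace each $j=j_l$ by the kept index $j'\ge j$ of its group, and call the resulting average $a'$. Then $s^2+u_{j'}\le e^{1/K}(s^2+u_j)$. As $s^2\le n$,
$$B(c^{j'})\le\frac{n+u_{j'}}{n+u_j}B(c^j)\le e^{1/K}B(c^j).$$
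By (11), also $s^2+d^2(a')\le e^{1/K}(s^2+d^2(\widetilde a))$. This proves the claim for $a\in\mathcal M$.

For $a=a^\alpha$, take the vector $a'$ of its group in (b). By construction, $a'\le e^{1/K}a$ coordinatewise and $s+d(a')\le e^{1/K}(s+d(a))$. ∎

**Lemma 3.** *Let $es\le\rho\le r(\beta^\circ)$. There is $t\in[0,\infty)^n$ such that*
$$\sum_kt_k=\rho,\qquad\sum_{k>j}t_k\le\sum_{k>j}(\theta_k^\circ)^2\ \text{ for all }j,\qquad\|t-\bar t\mathbf 1\|^2\le4\log(\rho/s).$$

*Proof.* Let $T(j)=\sum_{k>j}(\theta^\circ_k)^2$ for $0\le j\le n$, and let $\underline T$ be its greatest convex minorant. The sequence $z_k=\underline T(k-1)-\underline T(k)$ is nonnegative and nonincreasing. We have $\underline T(j)=T(j)$ for $j=0,n$ and whenever $z_j>z_{j+1}$.

Since $\sum z_k=R(\mathbf 1,\beta^\circ)\ge\rho$, we can choose $\mu$ so that the numbers $t_k=\min(z_k,\mu)$ sum to $\rho$. The tail inequalities then hold. It remains to bound $h=\|t-\bar t\mathbf 1\|$, and we may assume $h>1$.

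Put $a_k=(\mu-t_k)/(\mu-\bar t)$, so that $a\in\mathcal M$. This sequence increases only where $z$ decreases, and it vanishes where $z_k\ne t_k$. Hence, with $a_0=0$,
$$B(a)=\sum_{j=0}^{n-1}(a_{j+1}-a_j)T(j)=\sum_ka_kz_k=\sum_ka_kt_k=\rho-d(a)h.$$
The last equality holds because $a-\mathbf 1$ is a negative multiple of $t-\bar t\mathbf 1$. From $B(a)\ge0$ we get $0<d(a)\le\rho$. From $\rho\le B(a)+V(a)$ we then get $h\le V(a)/d(a)\le2\sqrt{\log(\rho/s)}$. ∎

The next two lemmas are needed only for Theorem 3.

**Lemma 4.** *Let $\mathcal G\subset[0,1]^n$ be ordered.*

*(i) For any $\theta$, $\ \mathbf E\sup_{g\in\mathcal G}\bigl[-\sum g_k(\theta_k^2+2\theta_k\xi_k)\bigr]_+\le2$.*

*(ii) If $g\le h\le\mathbf 1$ coordinatewise for all $g\in\mathcal G$, then $\sup_{g\in\mathcal G}\sum g_k(\xi_k^2-1)$ has type $\|h\|$.*

*Proof.* Let $\eta_k$ be independent integrable variables. Let $\omega_k$ be uniform on $[0,1]$, independent of each other and of $\eta$. Then
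$$\sum_k g_k\eta_k=\mathbf E_\omega\sum_k\mathbf 1\{\omega_k\le g_k\}\eta_k.$$
For fixed $\omega$, the sets $\{k:\omega_k\le g_k\}$, $g\in\mathcal G$, are nested, so they are initial segments of one permutation. For convex nondecreasing $\Phi\ge0$, Jensen's inequality therefore gives
$$\mathbf E\Phi\Bigl(\sup_g\sum_kg_k\eta_k\Bigr)\le\max_\pi\mathbf E\Phi\Bigl(\max_{0\le j\le n}\sum_{k\le j}\eta_{\pi(k)}\Bigr),$$
where $\pi$ runs over permutations.

For (i), take $\eta_k=-\theta_k^2-2\theta_k\xi_k$. Since $\mathbf Ee^{\eta_k/2}=1$, the maximal partial sum exceeds $x>0$ with probability at most $e^{-x/2}$.

For (ii), use the ordered set of vectors $(g_k/h_k)_k$, with $0/0=0$, and $\eta_k=h_k(\xi_k^2-1)$. Apply Doob's $L^2$ inequality to the submartingale $\exp(\frac\lambda2\sum_{k\le j}\eta_{\pi(k)})$, and then Lemma 1(ii). ∎

**Lemma 5.** *Let $W_\alpha=n\widehat\sigma_\alpha^2-\|\xi\|^2$, and suppose that $q_\alpha\le\epsilon/8$ on $\mathcal A$. For $S\ge1$, the variable*
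$$M(S)=\sup_{\alpha\in\mathcal A}\bigl[-W_\alpha-(1+\epsilon/2)U_S(\sqrt{D(\alpha)})\bigr]_+$$
*satisfies $\mathbf EM(S)\le C_\epsilon S$.*

*Proof.* We have
$$-W_\alpha=(1+q_\alpha)\Bigl[Z_\alpha-\sum_k(1-G_k^\alpha)(\theta_k^2+2\theta_k\xi_k)\Bigr],\qquad Z_\alpha=\sum_k(G_k^\alpha-\bar G^\alpha)(\xi_k^2-1).$$
Since $(1+\epsilon/8)(1+\epsilon/4)\le1+\epsilon/2$, Lemma 4(i) reduces the claim to
$$\mathbf E\sup_\alpha\bigl[Z_\alpha-(1+\epsilon/4)U_S(\sqrt{D(\alpha)})\bigr]_+\le C_\epsilon S.\tag{12}$$

For a nonempty set of parameters, let $G^-$ and $G^+$ be the infimum and supremum of $G^\alpha$ over it, and let $h=G^+-G^-$. On that set,
$$Z_\alpha\le\sum_k(G_k^--\bar G^-)(\xi_k^2-1)+\sup_\alpha\sum_k(G^\alpha_k-G_k^-)(\xi_k^2-1)+\Bigl[-\bar h\sum_k(\xi_k^2-1)\Bigr]_+.\tag{13}$$
By Lemmas 1(ii) and 4(ii), the three terms have types $\|G^-\|$, $\|h\|$ and $\|h\|$. For the third we use $e^{\lambda[z]_+}\le1+e^{\lambda z}$ and $\sqrt n\,\bar h\le\|h\|$.

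Choose $\eta=\eta(\epsilon)>0$ with $(1+2\eta)\sqrt{1+\eta}\,e^{\eta^2/2}<1+\epsilon/4$. Put $D_j=S^2e^{j\eta^2}$ and $z_j=(1+\eta)j\eta^2/2$. There is $j_\epsilon$, independent of $S\ge1$, such that
$$2(1+2\eta)\sqrt{D_jz_j}+6z_j\le(1+\epsilon/4)U_S(\sqrt{D_{j-1}}),\qquad j>j_\epsilon.$$
On the block $D_{j-1}<D(\alpha)\le D_j$ we have $\|h\|^2\le\|G^+\|^2-\|G^-\|^2\le\eta^2D_j$. Apply Lemma 1(i) with $x=z_j$ to each term of (13). For $j>j_\epsilon$, the block contributes to (12) at most
$$6\bigl(2+\sqrt{D_j/z_j}\bigr)e^{-z_j}\le C_\epsilon Se^{-j\eta^3/2},$$
and these bounds sum to at most $C_\epsilon S$.

On the remaining set $D(\alpha)\le D_{j_\epsilon}$, all three terms have type $\sqrt{D_{j_\epsilon}}$. Lemma 1(i) with $x=1$ bounds its contribution by $C_\epsilon S$. ∎

### 3.2. Proof of Theorem 1

Let $W=n\widehat\sigma_*^2-\|\xi\|^2$. Then $\mathbf E\Delta(\widehat\sigma_*^2)=\mathbf EW+2\mathbf E[-W]_+$.

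*The negative part.* Take a pair $(i,a)$ occurring in (2). Abbreviate $\operatorname{pen}=\operatorname{pen}_i(a)$, and put $A=(1+\operatorname{pen}/n)a$ and $b=\|A-\mathbf 1\|$. Then $b\le d(a)+(d(a)+\sqrt n)\operatorname{pen}/n$, so
$$2b\sqrt{x_i}+2x_i\le2d(a)\sqrt{x_i}+2x_i+\kappa_i(a)\operatorname{pen}=\operatorname{pen}.$$
Lemmas 1 and 2 give
$$\mathbf E\Bigl[\|\xi\|^2-\sum_kA_ky_k^2\Bigr]_+\le\frac{2\operatorname{pen}}{x_i}e^{-x_i}\le8(d(a)+1)e^{-x_i}\le\frac{Cs}{(1+i)^2|\mathcal N_i|}.$$
Summing over all pairs, we obtain $\mathbf E[-W]_+\le Cs$.

*The mean.* For each pair $(i,a')$ occurring in (2),
$$\mathbf EW\le\Bigl[1+\frac{\operatorname{pen}_i(a')}n\Bigr]B(a')+\operatorname{pen}_i(a').\tag{14}$$
Let $a$ be as in the theorem, and write $d,V,R$ for $d(a),V(a),R(a,\beta)$. Put
$$\rho=\min(R+es,n),\qquad i=\lceil\log(\rho/s)\rceil\in[1,I].$$
We have $d\le n$, and $d\le V$ if $d\ge es$. Hence $\max(d,V)\le\rho\le se^i\le e\rho$. Take $a'\in\mathcal N_i$ from Lemma 2.

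If $d\le se^i/i$, then $2d\sqrt i\le C\delta_i\rho$. Otherwise $\log(d/s)\ge i-\log i$, and $2d\sqrt i\le(1+C\delta_i)V$. In addition, $s\sqrt i+i\le C\delta_i\rho$. In either case Lemma 2 yields
$$P:=2d(a')\sqrt{x_i}+2x_i\le V+C\delta_i\rho.$$
It follows that
$$\kappa_i(a')\le\frac Vn+\frac{C\delta_i\rho}n+C\sqrt{\frac in}.\tag{15}$$
Here $\delta_i\rho/n\le\delta_ie^{i+1-I}$, and $\frac12\log n\le I\le1+\log n$. The last two terms of (15) thus tend to zero as $n\to\infty$, uniformly in $s$ and $i\le I$. Since $V\le n/4$, the pair $(i,a')$ occurs in (2) for $n\ge n_0$. The case $a=\mathbf 1$ shows, in particular, that (2) is well defined.

As $\sqrt{i/n}\le C\delta_i$, inequality (15) also gives $\kappa_i(a')\le V/n+C\delta_i$. Using $(1-\kappa)^{-1}\le1+2\kappa\le2$ for $0\le\kappa\le1/2$, we find
$$\operatorname{pen}_i(a')\le V\Bigl(1+\frac{2V}n\Bigr)+C\delta_i\rho,\qquad\frac{\operatorname{pen}_i(a')}n\le\frac{2V}n+C\delta_i.$$
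Substitute these bounds and $B(a')\le(1+C\delta_i)B(a)$ in (14):
$$\mathbf EW\le R\,(1+2V/n+C\delta_i)+Cs.$$
Finally, $\delta_i\le C\psi(\min(R,n)/s)$, which proves (3). Taking for $a$ the minimizer in $r(\beta)$ gives (4). ∎

### 3.3. Proof of Theorem 2

Put $\ell=\log(\rho/s)$ and $\delta=8\sqrt{\log\ell/\ell}$. We may assume that $\ell$ exceeds a large absolute constant, since otherwise the claim is trivial for a suitable $C$. In particular, $\delta<1/4$. Note that $\rho\ge e^\ell$.

*The prior.* Take $t$ from Lemma 3, so that $\bar t=\rho/n\le1$. First put $t'_k=\min(t_k,2)$. Then $|t'_k-\bar t|\le|t_k-\bar t|$, and
$$\sum(t_k-t_k')\le\sum[t_k-\bar t-1]_+\le\tfrac14\|t-\bar t\mathbf 1\|^2\le\ell.$$
Next remove mass $\delta\ell$ from the tail, by defining $t''$ through
$$\sum_{k>j}t_k''=\Bigl[\sum_{k>j}t_k'-\delta\ell\Bigr]_+,\qquad 0\le j\le n.$$
Then $0\le t''_k\le t'_k$ and $(t_k''-\bar t)^2-(t_k'-\bar t)^2\le2(t'_k-t''_k)$. Hence $\|t''-\bar t\mathbf 1\|^2\le(4+2\delta)\ell$.

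Put $v_k=(1-\delta)t_k''\le2$ for $1\le k\le n$, and $v_0=(1-\delta)\bar t\le1$. We obtain
$$\sum_{k=1}^n(v_k-v_0)^2\le4(1-\delta)\ell,\qquad(1-2\delta)\rho\le\sum_{k=1}^nv_k\le\rho.\tag{16}$$
Let the $\theta_k\sim\mathcal N(0,v_k)$ be independent of each other and of $\xi$. The $v_k$ vanish beyond the rank of $X$, so this defines a prior on $X\beta$.

With $x=\delta t_k''/2\le\delta$,
$$\mathbf Ee^{\delta(\theta_k^2-t_k'')/4}=\bigl[(1-(1-\delta)x)e^x\bigr]^{-1/2}\le1.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\delta^2\ell/4}\ge1-\ell^{-2}$,
$$\sum_{k>j}\theta_k^2\le\sum_{k>j}t_k''+\delta\ell\quad\text{for all }j.$$
If $\sum_{k>j}t_k''=0$, the left side is zero. Otherwise the right side equals $\sum_{k>j}t_k'$. Therefore
$$\mathbf P(\beta\preceq\beta^\circ)\ge1-\ell^{-2}.\tag{17}$$

*Change of measure.* Under the marginal law $\mathbf P_1$ of the data, the $y_k$ are independent $\mathcal N(0,1+v_k)$. Let $\mathbf P_0$ be the law with $\beta=0$ and noise level $1+v_0$. Put $z_k=(v_k-v_0)/(1+v_0)$ and $g_k=y_k/\sqrt{1+v_k}$. Then
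$$\log\frac{d\mathbf P_1}{d\mathbf P_0}=\frac12\sum_k[z_k-\log(1+z_k)]+\frac12\sum_kz_k(g_k^2-1).$$
Since $1+z_k\ge1/(1+v_0)$, inequalities (8) and (16) bound the first term by $(1-\delta)\ell$. Also $|z_k|\le2$ and $\|z\|^2\le4\ell$. Applying (9) with $u=\delta z_k/16$ gives
$$\mathbf P_1\Bigl(\sum_kz_k(g_k^2-1)>\delta\ell\Bigr)\le e^{-\delta^2\ell/32}=\ell^{-2}.$$

Let $F=\|Y\|^2-n\widetilde\sigma^2$. Under $\mathbf P_0$ the loss equals $|F|$, so (5) implies $\mathbf P_0(F>\delta\rho)\le2\delta^{-1}e^{\sqrt\ell-\ell}$. Consequently,
$$\mathbf P_1(F>\delta\rho)\le\ell^{-2}+e^{(1-\delta/2)\ell}\,\mathbf P_0(F>\delta\rho)\le2\ell^{-2}.\tag{18}$$

*Conclusion.* Under the prior the loss equals $|Q-F|$, where $Q=\|\theta\|^2+2\langle\theta,\xi\rangle$. By (16), $\mathbf EQ\ge(1-2\delta)\rho$ and $\operatorname{Var}Q=\sum_{k\ge1}(2v_k^2+4v_k)\le8\rho$. Chebyshev's inequality gives $Q\ge(1-3\delta)\rho$ with probability at least $1-\ell^{-2}$.

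Combining this with (17) and (18), we see that with probability at least $1-4\ell^{-2}$ both $\beta\preceq\beta^\circ$ and $\Delta\ge(1-4\delta)\rho$. Hence
$$\sup_{\beta\preceq\beta^\circ}\mathbf E_\beta\Delta\ge\mathbf E\bigl[\Delta\,\mathbf 1\{\beta\preceq\beta^\circ\}\bigr]\ge(1-4\delta)(1-4\ell^{-2})\rho\ge\rho\,[1-C\psi(\rho/s)].\qquad∎$$

### 3.4. Proof of Theorem 3

We have $\bar G^\alpha\le\sqrt{D(\alpha)/n}$ and $V_\epsilon(\alpha)\le C_\epsilon D(\alpha)$. Choose $c_\epsilon$ so small that $q_\alpha\le\epsilon/8$ and $v_\alpha:=V_\epsilon(\alpha)/n\le\epsilon/16$ on $\mathcal A$. The definition of $V_\epsilon$ also gives
$$V_\epsilon(\alpha)\ge(1+\epsilon)U_s(\sqrt{D(\alpha)})\qquad\text{if }D(\alpha)\ge e^2s^2.\tag{19}$$

Write $r_\epsilon=r_\epsilon(\beta)$, and let $\alpha^*$ attain it. Let $S$ be the least number such that $S\ge es$ and $U_s(S)\ge8r_\epsilon/\epsilon$. Then
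$$r_\epsilon\le S^2,\qquad D(\alpha^*)\le S^2,\qquad S\le es+C_\epsilon r_\epsilon\log^{-1/2}(e+r_\epsilon/s).\tag{20}$$
Indeed, $U_s(S)\le2S^2/s$ gives $r_\epsilon/s\le(S/s)^2$, and hence the first bound. The second follows from (19) and $V_\epsilon(\alpha^*)\le r_\epsilon$. For the third, if $S>es$, then $S=4r_\epsilon/(\epsilon\sqrt{\log(S/s)})$ and $\log(e+r_\epsilon/s)\le3\log(S/s)$.

The rule $\widehat\alpha$ minimizes
$$F_\alpha=(1+v_\alpha)n\widehat\sigma_\alpha^2-\|\xi\|^2=(1+v_\alpha)W_\alpha+v_\alpha\|\xi\|^2.$$
Thus $W_{\widehat\alpha}\le F_{\widehat\alpha}\le F_{\alpha^*}$. Since $\mathbf EF_{\alpha^*}\le r_\epsilon$,
$$\mathbf E\Delta(\widehat\sigma^2_{\widehat\alpha})\le r_\epsilon+2\mathbf E[-W_{\widehat\alpha}]_+.\tag{21}$$
The vector $A=(1+v_{\alpha^*})a^{\alpha^*}$ has coordinates at most 2, and
$$\operatorname{Var}F_{\alpha^*}=4\sum_kA_k^2\theta_k^2+2\|A-\mathbf 1\|^2\le8r_\epsilon+4D(\alpha^*)+2V_\epsilon(\alpha^*)\le14S^2.$$
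Therefore $\mathbf E[F_{\alpha^*}-r_\epsilon]_+\le4S$. We bound $-W_{\widehat\alpha}$ in three cases.

1. If $\|\xi\|^2<(1-\epsilon/16)n$, then $-W_{\widehat\alpha}\le n$. By (9), this event has probability at most $e^{-\epsilon^2n/2048}$, so it contributes at most $C_\epsilon$.

2. If $D(\widehat\alpha)\le S^2$, then $-W_{\widehat\alpha}\le M(S)$.

3. In the remaining case, $U:=U_s(\sqrt{D(\widehat\alpha)})\ge8r_\epsilon/\epsilon$ and $-W_{\widehat\alpha}\le M(s)+(1+\epsilon/2)U$. By (19),
$$F_{\alpha^*}\ge F_{\widehat\alpha}\ge\Bigl[(1+\epsilon)\Bigl(1-\frac\epsilon{16}\Bigr)-\Bigl(1+\frac\epsilon{16}\Bigr)\Bigl(1+\frac\epsilon2\Bigr)\Bigr]U-2M(s)\ge r_\epsilon+\frac{\epsilon U}8-2M(s),$$
because the bracket is at least $\epsilon/4$. Hence
$$-W_{\widehat\alpha}\le M(s)+\frac{16}\epsilon\bigl([F_{\alpha^*}-r_\epsilon]_++2M(s)\bigr).$$

Lemma 5, applied at $s$ and at $S$, now gives $\mathbf E[-W_{\widehat\alpha}]_+\le C_\epsilon S$. The theorem follows from (20) and (21). ∎

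## References

1. Golubev G.K., Krymova E.A. Noise level estimation in high-dimensional linear models. *Probl. Peredachi Inf.* 2018, 54(4), 60–81. Statements and numbering are quoted from arXiv:1711.09208.
2. Kneip A. Ordered linear smoothers. *Ann. Statist.* 1994, 22, 835–866.
3. Efromovich S., Low M. On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 1996, 24, 1106–1125.
4. Laurent B., Massart P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 2000, 28, 1302–1338.
5. Cai T.T., Low M.G. Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 2006, 34, 2298–2325.
6. Klemelä J. Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields* 2006, 134, 539–564.
7. Shen Y., Gao C., Witten D., Han F. Optimal estimation of variance in nonparametric regression with random design. arXiv:1902.10822.
8. Beran R., Dümbgen L. Modulation of estimators and confidence sets. *Ann. Statist.* 1998, 26, 1826–1856.
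9. Lepski O.V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 1990, 35, 454–466.
10. Brown L.D., Low M.G. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 1996, 24, 2524–2535.
11. Pinsker M.S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 1980, 16, 120–133.
12. Speckman P. Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* 1985, 13, 970–983.
13. Ermakov M.S. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 1990, 35, 667–679.
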